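\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools,algpseudocode}

\newtheorem{Theorem}{{\bf Theorem}}[section]
\newtheorem{Corollary}[Theorem]{{\bf Corollary}}
\newtheorem{Algorithm}{{\bf Algorithm}}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{{\bf Example}}
\numberwithin{equation}{section}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title[Error of the hybrid CUR-type decomposition]{A short proof and a correction of the error bound for the hybrid CUR-type decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The hybrid CUR-type decomposition of Begovi\'c Kova\v{c} approximates a tensor using fibers selected by pivoted QR in one mode and singular vectors in the other modes. Its error bound is false as originally stated, because the number of rows of an unfolding appears where the number of columns is needed. This paper gives a counterexample and a short, self-contained proof of a bound that is stronger than the corrected one. The proof follows a single unit vector, which is made orthogonal to one pivot after another. No triangular factor or inverse matrix is used. The original inequality is recovered in a range of dimensions that is best possible up to a constant factor.
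\end{abstract}

\maketitle

\section{Introduction}

Let $A\in\C^{n\times N}$ have singular values $\sigma_1(A)\geq\sigma_2(A)\geq\cdots$. Truncating its SVD after $r$ terms leaves a squared Frobenius error of at most $(n-r)\sigma_{r+1}^2(A)$. If the approximation has to be built from $r$ columns of $A$, they are usually selected by QR decomposition with column pivoting (PQR)~\cite{BG65}, and the error can be much larger.

For a tensor $\calA\in\C^{n_1\times\cdots\times n_d}$ in the Tucker format, either method can be applied to each unfolding $A_{(j)}$. Singular vectors are used in all modes in~\cite{DDV00}, and fibers are used in all modes in~\cite{Saibaba16}. In~\cite{BK20} Begovi\'c Kova\v{c} combines PQR in the first mode with SVD in the others. Her main result~\cite[Theorem 3.1]{BK20} asserts that the resulting approximation $\hat{\calA}$, with target rank $(r_1,\ldots,r_d)$, satisfies
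\begin{equation}\label{rel:original}
\|\calA-\hat{\calA}\|_F^2 \leq p(r_1,n_1)(n_1-r_1)\sigma_{r_1+1}^2(A_{(1)}) + \sum_{j=2}^d (n_j-r_j)\sigma_{r_j+1}^2(A_{(j)}),
\end{equation}
where $p(r,n)=q(r)(n-r)$ and
\begin{equation}\label{def:q}
q(r)=1+2r+\sum_{j=1}^{r-1}4^j(r-j)=\frac{4^{r+1}+6r+5}{9}.
\end{equation}
(Both expressions equal $3$ at $r=1$ and increase by $(4^{r+1}+2)/3$ from $r$ to $r+1$.) We refer throughout to the arXiv version of February 2020.

\textbf{The statement needs a correction:}
Inequality~\eqref{rel:original} is false in general. Example~\ref{ex:counter} violates it with a $7\times7\times7\times7$ tensor and shows that no constant factor can repair it. The proof in~\cite{BK20} quotes an estimate for PQR from~\cite[Lemma 2.5]{ACG20} and uses it with $n_1$, the number of rows of $A_{(1)}$. Such an estimate has to involve the number of columns, $N_1=n_2\cdots n_d$. By the \emph{corrected bound} we mean~\eqref{rel:original} with $p(r_1,N_1)$ in place of $p(r_1,n_1)$. We prove the corrected bound for all tensors, with the first term smaller by a factor of at least $\frac43(n_1-r_1)$. This also yields~\eqref{rel:original} itself whenever $N_1-r_1\leq\frac43(n_1-r_1)^2$.

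The difficulty lies in the estimate for PQR, which has a long history. In~\cite{FKF68}, see also~\cite[Chapter 6]{LH74}, the authors bound the smallest singular value of a pivoted triangular factor. Their result implies that every residual column after $r$ steps has squared norm at most $q(r)\sigma_{r+1}^2(A)$, and this is the shortest earlier route to the corrected bound that we know. One scales the triangular factor, bounds each entry of its inverse by induction, sums the squares of these bounds, and returns to $A$ by interlacing. The related estimates in~\cite[Theorem 7.2]{GE96} and, for reduced bases, in~\cite[Theorem 4.4]{BCDDPW11} also go through the triangular factor. In~\cite{Gilles26} a short determinant argument gives a bound of a different type, in terms of the geometric mean of the leading singular values.

\textbf{Idea of the proof:}
We start from a unit vector that has small inner products with all columns, and we rotate it to be orthogonal to one pivot after another. By the pivoting rule, a rotation increases the modulus of each inner product by at most the modulus of the one it eliminates. After $r$ rotations the vector points along the residual that we want to measure. This one inequality replaces the analysis of the triangular factor, and it lowers $q(r)$ to $(4^r+2)/3$.

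Rotating an optimal subspace until it contains selected points is a known device in geometric subspace approximation, see~\cite{HV04,DV07,SV12}. We borrow that idea. Our contribution is to carry it out on one normal vector, with the errors of the individual columns kept separate.

Section~\ref{sec:prelim} fixes the notation. The theorem and its whole proof are in Section~\ref{sec:hybrid}. Section~\ref{sec:examples} shows that the correction is necessary, and Section~\ref{sec:matrix} draws the consequences for matrices.

\section{Preliminaries and notation}\label{sec:prelim}

The \emph{mode-$j$ fibers} of $\calX\in\C^{n_1\times\cdots\times n_d}$ are the vectors obtained by letting only the $j$th index vary. They form the columns of the \emph{unfolding} $X_{(j)}\in\C^{n_j\times N_j}$, where $N_j=\prod_{i\neq j}n_i$. The \emph{mode-$j$ product} $\calX\times_jB$ is the tensor whose $j$th unfolding is $BX_{(j)}$. Products in different modes commute, and $\|\calX\|_F=\|X_{(j)}\|_F$ for every $j$.

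Let $A\in\C^{n\times N}$, and set $\sigma_i(A)=0$ for $i>\min\{n,N\}$. If $U$ consists of $r$ leading left singular vectors of $A$, then we read off from the SVD that
\begin{gather}
\|(I-UU^*)A\|_F^2=\sum_{i>r}\sigma_i^2(A)\leq(n-r)\sigma_{r+1}^2(A), \label{rel:tail}\\
\|x^*A\|_2\leq\sigma_{r+1}(A) \quad \text{if } \|x\|_2=1 \text{ and } U^*x=0. \label{rel:small}
\end{gather}

\subsection{Column pivoting}

In each step PQR selects a column that is farthest from the span of the columns already selected~\cite{BG65}. Ties may be broken arbitrarily. Suppose that $r\leq\min\{n,N\}$ steps are made. Number the columns $a_1,\ldots,a_N$ of $A$ so that $a_k$ is the $k$th pivot, and set $L_k=\spn\{a_1,\ldots,a_k\}$, $L_0=\{0\}$. The pivoting rule says that
\begin{equation}\label{rel:pivot}
\dist(a_i,L_{k-1})\leq\rho_k:=\dist(a_k,L_{k-1}), \quad 1\leq i\leq N, \quad 1\leq k\leq r.
\end{equation}
We need no other property of PQR. Let $C=[a_1\ \cdots\ a_r]$ and let $C^+$ be its Moore--Penrose inverse. Since $CC^+$ is the orthogonal projection onto $L_r$,
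\begin{equation}\label{rel:columns}
\|(I-CC^+)A\|_F^2=\sum_{\ell=r+1}^N\dist(a_\ell,L_r)^2.
\end{equation}

\section{Hybrid algorithm}\label{sec:hybrid}

Let $1\leq r_j\leq n_j$ for $1\leq j\leq d$, and $r_1\leq N_1$. Algorithm~\ref{alg:hybrid} recalls the method of~\cite{BK20}.

\begin{Algorithm}\label{alg:hybrid}
\hrule\vspace{1ex}
\emph{Hybrid approximation}
\vspace{0.5ex}\hrule\vspace{0.5ex}
\begin{algorithmic}
\State Let $C$ consist of the first $r_1$ pivot columns in PQR of $A_{(1)}$.
\For{$j=2,\ldots,d$}
\State Let $U_j$ consist of $r_j$ leading left singular vectors of $A_{(j)}$.
\EndFor
\State $\calS=\calA\times_1C^{+}\times_2U_2^*\cdots\times_dU_d^*$
\State $\hat{\calA}=\calS\times_1C\times_2U_2\cdots\times_dU_d$
\end{algorithmic}
\hrule
\end{Algorithm}

\subsection{Error analysis}

\begin{Theorem}\label{tm:error}
For every $\calA\in\C^{n_1\times\cdots\times n_d}$, the output of Algorithm~\ref{alg:hybrid} satisfies
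\begin{equation}\label{rel:main}
\|\calA-\hat{\calA}\|_F^2 \leq \frac{4^{r_1}+2}{3}(N_1-r_1)\sigma_{r_1+1}^2(A_{(1)}) + \sum_{j=2}^d (n_j-r_j)\sigma_{r_j+1}^2(A_{(j)}).
\end{equation}
\end{Theorem}

\begin{proof}
We first separate the modes in the usual way (compare~\cite{DDV00,Saibaba16}). The tensor $\hat{\calA}$ is obtained from $\calA$ by applying the commuting orthogonal projections $\calX\mapsto\calX\times_1CC^+$ and $\calX\mapsto\calX\times_jU_jU_j^*$, $2\leq j\leq d$. In a common orthonormal eigenbasis each of them deletes some coordinates, and a coordinate deleted by their product is deleted by at least one of them. Hence
\begin{equation}\label{rel:modes}
\|\calA-\hat{\calA}\|_F^2\leq\|(I-CC^+)A_{(1)}\|_F^2+\sum_{j=2}^d\|(I-U_jU_j^*)A_{(j)}\|_F^2.
\end{equation}
The terms with $j\geq2$ are bounded by~\eqref{rel:tail}. Write $A=A_{(1)}$ and $r=r_1$. By~\eqref{rel:columns}, it remains to show that
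\begin{equation}\label{rel:goal}
\dist(a_\ell,L_r)^2\leq\frac{4^r+2}{3}\,\sigma_{r+1}^2(A), \quad \ell>r.
\end{equation}

We may assume that $a_\ell\notin L_r$. Then $\rho_1,\ldots,\rho_r>0$ by~\eqref{rel:pivot}, so $M=\spn\{a_1,\ldots,a_r,a_\ell\}$ has dimension $r+1$. Therefore $M$ contains a unit vector $x_0$ orthogonal to the $r$ leading left singular vectors of $A$. For $k=1,\ldots,r$ in turn, split $x_{k-1}\in M\cap L_{k-1}^\perp$ orthogonally as
$$x_{k-1}=c\,x_k+s\,v, \qquad c,s\geq0, \quad c^2+s^2=1,$$
with unit vectors $x_k\in M\cap L_k^\perp$ and $v\in L_k\cap L_{k-1}^\perp$. Both spaces are nonzero, so this is possible even if $c$ or $s$ vanishes.

Since $x_k^*a_k=0$ and $|v^*a_k|=\rho_k$, we have $|x_{k-1}^*a_k|=s\rho_k$. The vector $x_k-c\,x_{k-1}=s(s\,x_k-c\,v)$ has norm $s$ and is orthogonal to $L_{k-1}$. By~\eqref{rel:pivot}, its inner product with any column has modulus at most $s\rho_k$. As $c\leq1$, we get the key inequality
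\begin{equation}\label{rel:step}
|x_k^*a_i|\leq|x_{k-1}^*a_i|+|x_{k-1}^*a_k| \quad \text{for all } i.
\end{equation}
Thus $|x_k^*a_i|\leq|x_0^*a_i|+\tau_k$ for all $i$, where $\tau_0=0$ and $\tau_k=2\tau_{k-1}+|x_0^*a_k|$. The last vector $x_r$ is a unit normal to $L_r$ in $M$, so
\begin{equation}\label{rel:unrolled}
\dist(a_\ell,L_r)=|x_r^*a_\ell|\leq|x_0^*a_\ell|+\sum_{k=1}^r2^{r-k}|x_0^*a_k|.
\end{equation}
The squares of the coefficients on the right add up to $1+(4^r-1)/3=(4^r+2)/3$, and $\|x_0^*A\|_2\leq\sigma_{r+1}(A)$ by~\eqref{rel:small}. The Cauchy--Schwarz inequality now gives~\eqref{rel:goal}.
\end{proof}

Let us compare~\eqref{rel:main} with~\eqref{rel:original}. From~\eqref{def:q} we see that $(4^r+2)/3\leq\frac34q(r)$, so the first coefficient in~\eqref{rel:main} is at most $\frac34p(r_1,N_1)$. If $r_1<n_1$, this does not exceed $p(r_1,N_1)(n_1-r_1)$, and if $r_1=n_1$, the first term is zero. Hence the corrected bound always holds. Moreover, the original inequality~\eqref{rel:original} holds whenever
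\begin{equation}\label{rel:range}
N_1-r_1\leq\tfrac43(n_1-r_1)^2.
\end{equation}
This covers all cases with $N_1\leq n_1$, where using $n_1$ for $N_1$ in~\cite{BK20} does no harm. It also covers, for instance, all $n\times n\times n$ tensors with $r_1\leq n/8$.

If fibers are kept in the first $t$ modes, we apply~\eqref{rel:goal} to each of the first $t$ unfoldings, and the same proof gives
$$\|\calA-\hat{\calA}\|_F^2\leq\sum_{j=1}^t\frac{4^{r_j}+2}{3}(N_j-r_j)\sigma_{r_j+1}^2(A_{(j)})+\sum_{j=t+1}^d(n_j-r_j)\sigma_{r_j+1}^2(A_{(j)}).$$

\section{Examples}\label{sec:examples}

The first example disproves~\eqref{rel:original}. It uses the fact that PQR prefers one long fiber to many slightly shorter ones.

\begin{Example}\label{ex:counter}
Let $n\geq3$ and $u=(0,1,\ldots,1)^T\in\R^n$. Denote the coordinate vectors by $e_i$ and the outer product by $\circ$. Take $r_1=\cdots=r_4=1$ and
$$\calA=6\,e_1\circ e_1\circ e_1\circ e_1+5\,e_2\circ u\circ u\circ u.$$
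Since $e_1$ is orthogonal to $e_2$ and to $u$, the nonzero singular values of every unfolding are $\sigma_1=5(n-1)^{3/2}$ and $\sigma_2=6$, and $U_2,U_3,U_4$ are multiples of $u$. The unique longest mode-$1$ fiber is $C=6e_1$. The projection in mode $1$ annihilates the second summand of $\calA$, and the projection in mode $2$ annihilates the first. Thus $\hat{\calA}=0$ and
$$\|\calA-\hat{\calA}\|_F^2=25(n-1)^3+36.$$
The right-hand side of~\eqref{rel:original} equals
$$36\big(3(n-1)^2+3(n-1)\big)=108\,n(n-1).$$
For $n=7$ inequality~\eqref{rel:original} would read $5436\leq4536$. The ratio of the two sides tends to infinity with $n$.
\end{Example}

The second example shows that little can be gained in~\eqref{rel:main} or~\eqref{rel:range}. It is a version of Kahan's matrix~\cite{Kahan66} with the last column repeated.

\begin{Example}\label{ex:kahan}
Let $1\leq r<\min\{n,N\}$ and $m=N-r$. Choose $\mu,\delta>0$ with $\mu^2+\delta^2<1$, and set $\rho_k=\delta^{k-r-1}$, $1\leq k\leq r+1$. For $k\leq r$, let the $k$th row of $A\in\R^{n\times N}$ be
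$$\rho_k\,(0,\ldots,0,1,-\mu,\ldots,-\mu),$$
with $1$ in position $k$. Let row $r+1$ consist of $r$ zeros followed by $m$ ones, and let the other rows be zero. Then $L_k=\spn\{e_1,\ldots,e_k\}$ for $k\leq r$. Downward induction on $k=r,\ldots,1$ gives
$$\dist(a_i,L_{k-1})^2\leq\mu^2\rho_k^2+\rho_{k+1}^2<\rho_k^2=\dist(a_k,L_{k-1})^2, \quad i>k.$$
So PQR selects the first $r$ columns, and $\|(I-CC^+)A\|_F^2=m$.

The matrix $A$ has rank $r+1$, and its row space consists of the vectors whose last $m$ entries are equal. It contains the vector $z$ with $z_k=\mu(1+\mu)^{r-k}$ for $k\leq r$ and $z_k=1/m$ for $k>r$. Since $\sum_{i>k}z_i=(1+\mu)^{r-k}$ for $k\leq r$, we have $Az=e_{r+1}$. It follows that $\sigma_{r+1}(A)\|z\|_2\leq1$, and
\begin{equation}\label{rel:lower}
\frac{\|(I-CC^+)A\|_F^2}{\sigma_{r+1}^2(A)}\geq m\|z\|_2^2\longrightarrow1+\frac{4^r-1}{3}(N-r) \quad \text{as } \mu\to1.
\end{equation}
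\end{Example}

Take this matrix as $A_{(1)}$, with $r_1=r$ and $r_j=n_j$ for $j\geq2$. Then only the first mode contributes to the error and to the bounds. By~\eqref{rel:lower}, the first coefficient in~\eqref{rel:main} is optimal up to the factor $(4^r+2)/(4^r-1)\leq2$. Since $q(r)\leq4^r-1$, relation~\eqref{rel:lower} also produces a counterexample to~\eqref{rel:original} whenever $N_1-r_1\geq3(n_1-r_1)^2>0$. Hence the constant $\frac43$ in~\eqref{rel:range} cannot be raised to $3$.

These failures are caused by the pivoting rule. Every matrix has $r$ columns for which $\|(I-CC^+)A\|_F^2\leq(r+1)\sum_{i>r}\sigma_i^2(A)$, see~\cite{DRVW06,Osinsky23}. With such a choice of $C$, relation~\eqref{rel:modes} gives~\eqref{rel:original} in all dimensions, but the method is no longer Algorithm~\ref{alg:hybrid}.

\section{Matrix case}\label{sec:matrix}

Let $A\in\C^{n\times N}$ and $r_1=r_2=r<\min\{n,N\}$. Algorithm~\ref{alg:hybrid} returns $\hat{A}=CC^+AVV^*$, where $V$ consists of $r$ leading right singular vectors of $A$. Theorem~\ref{tm:error} becomes
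$$\|A-\hat{A}\|_F^2\leq\frac{4^r+5}{3}(N-r)\sigma_{r+1}^2(A).$$
The matrix bound in~\cite[Corollary 5.1]{BK20}, read with its left-hand side squared, is the case $d=2$ of~\eqref{rel:original}. By~\eqref{rel:range} it holds for all square and tall matrices. It can fail for wide ones. For $n=3$, $N=5$, $r=2$ it gives $12\sigma_3^2(A)$, whereas $\|A-\hat{A}\|_F\geq\|(I-CC^+)A\|_F$ and the limit in~\eqref{rel:lower} is $16$.

Relation~\eqref{rel:unrolled} also determines exactly how much PQR can lose against the truncated SVD $A_r$. The quantity $(4^r-1)(N-r)/3$ below is familiar from the analysis of the pivoted Cholesky decomposition~\cite{Higham90}.

\begin{Corollary}\label{tm:matrix}
Let $A\in\C^{n\times N}$, $1\leq r<\min\{n,N\}$, and let $C$ consist of the first $r$ pivot columns in PQR of $A$. Then
$$\|A-CC^+A\|_F^2\leq\Big(1+\frac{4^r-1}{3}(N-r)\Big)\|A-A_r\|_F^2,$$
and the constant is best possible for all such $n$, $N$, $r$.
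\end{Corollary}

\begin{proof}
Let $\varepsilon_i$ be the norm of the $i$th column of $A-A_r$. Set
$$\alpha=\Big(\sum_{i\leq r}\varepsilon_i^2\Big)^{1/2}, \qquad \beta=\Big(\sum_{i>r}\varepsilon_i^2\Big)^{1/2}, \qquad \gamma=\frac{4^r-1}{3}.$$
The vector $x_0$ in~\eqref{rel:unrolled} satisfies $x_0^*A_r=0$, so $|x_0^*a_i|\leq\varepsilon_i$. Hence $\dist(a_\ell,L_r)\leq\varepsilon_\ell+\sqrt{\gamma}\,\alpha$ for every $\ell>r$. By~\eqref{rel:columns}, the triangle inequality, and the Cauchy--Schwarz inequality,
$$\|A-CC^+A\|_F\leq\beta+\sqrt{\gamma(N-r)}\,\alpha\leq\sqrt{1+\gamma(N-r)}\,\|A-A_r\|_F.$$
In Example~\ref{ex:kahan} we have $\|A-A_r\|_F=\sigma_{r+1}(A)$, so~\eqref{rel:lower} shows that the constant cannot be lowered.
\end{proof}

\end{document}
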